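\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Si}{\mathbf{\Sigma}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Ga}{\mathbf{\Gamma}}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\textbf{Minimax estimation of mean form under left-spherical laws}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

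\begin{abstract}
The moment estimators of mean form of \citet{cd15} require a known elliptical generator and equal, uncorrelated variation along the axes. We remove both requirements and find the minimax rate. The errors may follow arbitrary unknown left-spherical laws, which may change from one specimen to another, with an unknown covariance among landmarks. For $K\ge D+2$ landmarks in dimension $D$, noise level $\sigma$ and $n$ specimens, an estimator without tuning parameters attains the optimal error $(\sigma+\sigma^{4})/\sqrt n$ once $n$ passes a threshold. For large $\sigma$ this threshold has exact order $\sigma^{8}$ if $K\ge 2D+2$, and $\sigma^{12}$ if $D+2\le K\le 2D+1$. For identically distributed errors, consistent estimation is possible without any moment condition if $K\ge D+2$, and is impossible in this class if $K=D+1$.
\end{abstract}

\section{Introduction}

Landmark data are recorded in a position and an orientation that have no biological meaning. The perturbation model of \citet{g91} therefore describes each specimen as a mean configuration plus an error, followed by an unknown transformation. Aligning the specimens and averaging them does not in general recover the mean, see \citet{l93}, \citet{km97} and \citet{h11}.

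For Gaussian errors, \citet{l93} obtained consistent estimators from moments of squared distances. Identifiability and variance estimation in that approach were studied further by \citet{lm02} and \citet{hu07}. \citet{cd15}, published as \citet{dc17}, treated elliptical errors through the first two moments of the Gram matrix $\m B$ of the centred landmarks. Their main results (Theorems 3.6--3.9; we use the numbering of the preprint) give moment estimators of the mean form and of the landmark covariance $\Si_K^*$, and state their consistency. These results need finite fourth moments, known moment constants of the generator $h$, and axis covariance $\Si_D=\m I_D$. A general $\Si_D$ is handled heuristically, and no rate is given.

The closest optimality result that we know is due to \citet{psb21}. When all error coordinates are independent $\mathcal N(0,\sigma^2)$ variables, they show that the optimal error has order $(\sigma+\sigma^2)/\sqrt n$. About $\sigma^4$ specimens are then needed at high noise. This does not cover an unknown correlation among landmarks.

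Here $\Si_K$, $\Si_D$ and $h$ are all unknown, and the errors need only be left-spherical. For a mean form of full rank and unit size we prove the following, with matching upper and lower bounds.
\begin{center}
\begin{tabular}{c|c|c}
\hline\hline
Landmarks & Specimens needed ($\sigma\ge1$) & Minimax error thereafter\\
\hline
$K\ge 2D+2$ & $\sigma^{8}$ & $(\sigma+\sigma^4)/\sqrt n$\\
$D+2\le K\le 2D+1$ & $\sigma^{12}$ & $(\sigma+\sigma^4)/\sqrt n$\\
$K=D+1$ & not identifiable & \\
\hline\hline
\end{tabular}
\end{center}
The method rests on one observation. The variance of $\m a^T\m B\m a$, as a polynomial in $\m a$, is a product of two quadratic forms, and one of them is the landmark covariance. With many landmarks, the signature of their difference tells which one. With few landmarks a third moment is required.

Several tools are borrowed. Reading a noise level from the smallest eigenvalues of a mean Gram matrix is as in \citet{psb21}. Lower bounds by moment matching under a group action follow \citet{bnr20}. The exponents 8 and 12 are also familiar from univariate two-component Gaussian mixtures, see \citet{wy20} and \citet{hp15}.

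The work is arranged as follows. Section \ref{s2} sets out the model. Section \ref{s3} constructs the estimators and proves the main result, Theorem \ref{main}. Section \ref{s4} treats errors without moments, and Section \ref{s5} proves the lower bounds. Section \ref{s6} concerns the form difference, and Section \ref{s7} gives an exact example.

\section{Preliminary results}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix. The letters $c,C$ denote positive constants which may change between lines, and $x\asymp y$ means $cy\le x\le Cy$. Throughout, $p=K-1$.

\subsection{Left-spherical distributions}

\begin{definition}
A random matrix $\m Z\in\Re^{p\times D}$ is \emph{left-spherical} if $\m O\m Z$ has the law of $\m Z$ for every orthogonal $p\times p$ matrix $\m O$, see \citet{d77} and \citet{fz90}.
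\end{definition}

Let $\m z\in\Re^D$ be the transposed first row of $\m Z$. Then $\m z$ and $-\m z$ have the same law, and $\m Z^T\m a$ has the law of $\|\m a\|\m z$ for every $\m a\in\Re^p$.

\subsection{Perturbation model and nuisance parameters}

The observations are the $K\times D$ matrices
$$
\m X_i=(\bmu^{\circ}+\m E_i)\Ga_i+\m 1_K\m t_i^T,\qquad i=1,\dots,n,
$$
where the orthogonal matrices $\Ga_i$ and the vectors $\m t_i$ are arbitrary, possibly random. Fix $\m L\in\Re^{p\times K}$ with $\m L\m L^T=\m I_p$ and $\m L\m 1_K=\m 0$, and put $\bmu=\m L\bmu^\circ$. We assume that
\begin{equation}\label{model}
\rank\bmu=D,\qquad \m L\m E_i=\Si^{1/2}\m Z_i,\qquad \Si>0,
\end{equation}
where the $\m Z_i$ are independent, left-spherical and not almost surely zero. The nuisance parameters disappear from
\begin{equation}\label{B}
\m B_i=\m L\m X_i\m X_i^T\m L^T=(\bmu+\Si^{1/2}\m Z_i)(\bmu+\Si^{1/2}\m Z_i)^T .
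\end{equation}

\begin{remark}
Model (\ref{model}) contains both cases of \citet{cd15}, with $\Si$ proportional to $\m L\Si_K\m L^T$. These are the dependent case $\m E_i\sim\mathcal E_{K\times D}(\m 0,\Si_K\otimes\Si_D,h)$ and the case of independent elliptical columns. Any $h$ and any non-zero non-negative definite $\Si_D$ are allowed. Both may depend on $i$, as happens when the anisotropy belongs to the measuring instrument and not to the specimen.
\end{remark}

The mean form is represented by $\m M=\bmu\bmu^T$. The loss is $\rho(\bmu',\bmu)=\min\|\bmu'\Ga-\bmu\|$, the minimum being over orthogonal $\Ga$. By \citet[Lemma 5.4]{tu16}, for every $\bmu'\in\Re^{p\times D}$,
\begin{equation}\label{tu}
\rho(\bmu',\bmu)^2\le\frac{\|\bmu'\bmu'^T-\m M\|^2}{2(\sqrt2-1)\lambda_D(\m M)} .
\end{equation}

Let $\m Z$ have the average of the laws of $\m Z_1,\dots,\m Z_n$. It is again left-spherical, and $\m B$ denotes the corresponding matrix (\ref{B}). When second moments exist, we fix the scale of $\Si$ by requiring $E\|\m z\|^2=1$, and we put $\Th=E(\m z\m z^T)$. Then $\tr\Th=1$ and $\cov(\vect(\Si^{1/2}\m Z)^T)=\Si\otimes\Th$.

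\begin{definition}
Let $q=8$ if $K\ge2D+2$, and $q=12$ if $D+2\le K\le 2D+1$. For $\sigma>0$ and $b\ge1$, the class $\mathcal P(\sigma,b)$ consists of the models (\ref{model}) in which
\begin{enumerate}
\item the singular values of $\bmu$ lie in $[1/b,b]$;
\item the eigenvalues of $\Si$ lie in $[\sigma^2/b,b\sigma^2]$;
\item $E\|\m z\|^2=1$ and $E\|\m Z\|^q\le b$.
\end{enumerate}
\end{definition}

\section{Optimal estimation of $\bmu$ and $\Si$}\label{s3}

In this section $K\ge D+2$, that is, $p>D$. Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$ in $\m a\in\Re^p$, with the $L^2$ norm of the unit sphere. For a symmetric matrix $\m F$, let $[\m F]\in\mathcal H_2$ be the polynomial $\m a^T\m F\m a$. Thus $[\m F][\m G]$ is a product of polynomials.

\subsection{Moments of $\m B$}

\begin{theorem}\label{mom}
Let $w=\|\m z\|^2-1$, $\gamma=Ew^2$, $\tau=Ew^3$ and $\m\Lambda=E(w\m z\m z^T)$. For any $\bmu$, and provided that $\m Z$ has moments of order $2$, $4$ and $6$ respectively,
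\begin{align*}
\m A&:=E\m B=\m M+\Si,\\
V&:=E\big([\m B-\m A]^2\big)=[\Si][\m G], & \m G&=4\bmu\Th\bmu^T+\gamma\Si,\\
W&:=E\big([\m B-\m A]^3\big)=[\Si]^2[\m R], & \m R&=12\bmu\m\Lambda\bmu^T+\tau\Si .
\end{align*}
Moreover,
\begin{equation}\label{gam}
\tr\m\Lambda=\gamma\ge\frac{2(p-D)}{D(p+2)}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\m a$ and put $s=\m a^T\Si\m a$, $\m x=\bmu^T\m a$. Then $\m a^T\m B\m a$ has the law of
$$
\|\m x+\sqrt s\,\m z\|^2=\|\m x\|^2+s+\big(2\sqrt s\,\m x^T\m z+sw\big).
$$
Odd functions of $\m z$ have mean zero. The last bracket therefore has mean $0$, second moment $4s\,\m x^T\Th\m x+\gamma s^2$ and third moment $12s^2\m x^T\m\Lambda\m x+\tau s^3$.

Next, $\tr\m\Lambda=E(w(w+1))=\gamma$. Let $\m S=\m Z\m Z^T$, and let $\m u$ be uniform on the unit sphere of $\Re^p$ and independent of $\m Z$. Then $\|\m z\|^2$ has the law of $\m u^T\m S\m u$. Since $\rank\m S\le D$ and $E\tr\m S=p$,
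$$
1+\gamma=\frac{E\{(\tr\m S)^2+2\tr\m S^2\}}{p(p+2)}\ge\frac{(1+2/D)p^2}{p(p+2)},
$$
which is (\ref{gam}).
\end{proof}

\begin{remark}
In the notation of \citet{cd15}, with $\Si_D=\m I_D$, we have $\gamma=(D+2)\kappa_0/(Dc_0^2)-1$ in the dependent case and $\gamma=(3\kappa_0/c_0^2-1)/D$ in the independent case. In the dependent case, Theorem \ref{mom} disagrees with Corollary 3.1 of that preprint, on which its Theorem 3.6 is based. That corollary needs correction: for Gaussian errors and $D\ge2$ it does not reduce to Corollary 3.4 there. We do not use it.
\end{remark}

\subsection{Stability of the factorisation}

Let $\mathcal S$ be the compact set of non-negative definite $p\times p$ matrices of trace one. In this subsection $\m P\in\mathcal S$ satisfies $\lambda_p(\m P)\ge\alpha>0$, and constants depend only on $p$ and $\alpha$.

We use two facts. First, $\|fg\|\asymp\|f\|\|g\|$ for homogeneous polynomials of bounded degree, by compactness and the absence of zero divisors. Second, if $j\in\{2,3\}$ and $\m F_1,\dots,\m F_j$ are symmetric with trace zero, then
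\begin{equation}\label{prime}
\dist\big([\m F_1]\cdots[\m F_j],\,[\m P]\mathcal H_{2j-2}\big)\ge c\,\|\m F_1\|\cdots\|\m F_j\| .
\end{equation}
Indeed, $[\m P]$ has no real linear factor, since it is positive definite and $p\ge2$. Hence it is prime in the ring of real polynomials. It divides no non-zero $[\m F_i]$, because $\tr\m P=1$. So the left side is positive when all $\|\m F_i\|=1$. It is continuous in $(\m P,\m F_1,\dots,\m F_j)$, and compactness gives (\ref{prime}).

\begin{lemma}\label{fac}
Let $\m Q,\m P',\m Q'\in\mathcal S$, $v\ge0$, $d=\|\m Q-\m P\|>0$ and $\eta=\|v[\m P'][\m Q']-[\m P][\m Q]\|$. After interchanging $\m P'$ and $\m Q'$ if necessary,
$$
|v-1|+\|\m P'-\m P\|+\|\m Q'-\m Q\|\le C\eta/d .
$$
\end{lemma}

\begin{proof}
Both products of quadratic forms have norm $\asymp1$, so $v\le C(1+\eta)$. Since $d\le2$, the claim is immediate unless $\eta\le c_1d$, where $c_1$ is a small constant. In that case $v\asymp1$.

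Modulo $[\m P]$, the polynomial $v[\m P'][\m Q']-[\m P][\m Q]$ equals $v[\m P'-\m P][\m Q'-\m P]$. By (\ref{prime}),
\begin{equation}\label{prod}
\|\m P'-\m P\|\,\|\m Q'-\m P\|\le C\eta .
\end{equation}
Choose the labels so that the first factor is the smaller. The identity
$$
[\m P][v\m Q'-\m Q]=\big(v[\m P'][\m Q']-[\m P][\m Q]\big)-v[\m P'-\m P][\m Q']
$$
gives $\|v\m Q'-\m Q\|\le C(\eta+\|\m P'-\m P\|)$. As $\tr(v\m Q'-\m Q)=v-1$, we get
\begin{equation}\label{other}
|v-1|+\|\m Q'-\m Q\|\le C(\eta+\|\m P'-\m P\|).
\end{equation}
Hence $d\le\|\m Q'-\m Q\|+\|\m Q'-\m P\|\le C\eta+C\|\m Q'-\m P\|$. For small $c_1$ this yields $\|\m Q'-\m P\|\ge cd$. Now apply (\ref{prod}) and then (\ref{other}).
\end{proof}

\begin{lemma}\label{sq}
For $\m Q'\in\mathcal S$ and any symmetric $\m R$,
$$
\dist\big([\m P]^2[\m R],\,[\m Q']^2\mathcal H_2\big)\ge c\,\|\m Q'-\m P\|^2\min_{x\in\Re}\|\m R-x\m P\| .
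$$
\end{lemma}

\begin{proof}
Put $\m F=\m Q'-\m P$ and $d=\|\m F\|$; we may assume $d>0$. Let the distance $e$ be attained at $[\m Q']^2[x\m P+\m U]$, where $\tr\m U=0$. Then $e$ is the norm of
$$
[\m F]^2[\m U]+[\m P][\m F][x\m F+2\m U]+[\m P]^2[x\m P+2x\m F+\m U-\m R].
$$
By (\ref{prime}), $d^2\|\m U\|\le Ce$, so the first term has norm at most $Ce$. Remove it, divide by $[\m P]$ and apply (\ref{prime}) again. This gives $d\|x\m F+2\m U\|\le Ce$. Hence the second term, and then the third, has norm at most $Ce$. Finally, $2x\m F+\m U=2(x\m F+2\m U)-3\m U$ and $d\le2$, so $\|\m R-x\m P\|\le Ce/d^2$.
\end{proof}

\subsection{Method-of-moments estimators}

The sample moments are
$$
\bar{\m B}=\frac1n\sum_i\m B_i,\qquad \wt V=\frac1n\sum_i[\m B_i-\bar{\m B}]^2,\qquad \wt W=\frac1n\sum_i[\m B_i-\bar{\m B}]^3 .
$$

\noindent\textsc{Algorithm}
\begin{enumerate}
\item \emph{Factorisation.} Let $(\wt v,\wt{\m P},\wt{\m Q})$ be a measurable minimiser of $\|\wt V-v[\m P][\m Q]\|$ over $v\ge0$ and $\m P,\m Q\in\mathcal S$.
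\item \emph{Labelling.} If $K\ge2D+2$, order the two factors so that
$$
\lambda_{D+1}(\wt{\m P}-\wt{\m Q})\ge\lambda_{D+1}(\wt{\m Q}-\wt{\m P}).
$$
Otherwise order them so that $s(\wt{\m P})\le s(\wt{\m Q})$, where
$$
s(\m F)=\frac{\dist(\wt W,[\m F]^2\mathcal H_2)+\wt v^{3/2}n^{-1/2}}{\lambda_p(\m F)},
$$
and $s(\m F)=\infty$ for singular $\m F$.
\item \emph{Subtraction.} Let $\ell(\m F)$ be the mean of the $p-D$ smallest eigenvalues of $\wt{\m P}^{-1/2}\m F\wt{\m P}^{-1/2}$. Put $\wt\Si=\ell(\bar{\m B})\wt{\m P}$. Let $\wt{\m M}=\wt\bmu\wt\bmu^T$, with $\wt\bmu\in\Re^{p\times D}$, be a non-negative definite matrix of rank at most $D$ nearest to $\bar{\m B}-\wt\Si$.
\item \emph{Axis covariance.} With $\wt{\m G}=\wt v\,\wt{\m Q}/\tr\wt\Si$ and the Moore--Penrose inverse $\wt\bmu^+$, put $\wt\Th=\frac14\wt\bmu^+\big(\wt{\m G}-\ell(\wt{\m G})\wt{\m P}\big)(\wt\bmu^+)^T$.
\end{enumerate}
An estimate which is undefined is set to zero. The algorithm does not use $\sigma$, $b$ or the error laws.

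\begin{theorem}\label{main}
Let $K\ge D+2$, $b\ge1$ and $0<\varepsilon<1$. There are constants $C_0,C_1$, depending only on $K,D,b,\varepsilon$, with the following property. For every $\sigma>0$, every $n\ge C_1(1+\sigma^q)$ and every model in $\mathcal P(\sigma,b)$, with probability at least $1-\varepsilon$,
$$
\rho(\wt\bmu,\bmu)+\|\wt{\m M}-\m M\|+\|\wt\Si-\Si\|\le C_0\,\frac{\sigma+\sigma^4}{\sqrt n}.
$$
\end{theorem}

\begin{proof}
The constants $c,C$ below do not depend on $C_1$, which is taken sufficiently large. Put $\omega=\sigma(1+\sigma)$.

\emph{Sample moments.} By (\ref{B}), $\|\m B_i-\m A\|\le C\omega(1+\|\m Z_i\|^2)$. Let $m_k=n^{-1}\sum_i[\m B_i-\m A]^k$. Since $\m Z$ has the average law, $Em_1=0$, $Em_2=V$ and $Em_3=W$. Independence gives $E\|m_k-Em_k\|^2\le C\omega^{2k}/n$ whenever $4k\le q$. Also
$$
[\bar{\m B}-\m A]=m_1,\qquad \wt V=m_2-m_1^2,\qquad \wt W=m_3-3m_1m_2+2m_1^3 .
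$$
By Chebyshev's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{event}
\|\bar{\m B}-\m A\|\le\frac{C\omega}{\sqrt n},\qquad \|\wt V-V\|\le\frac{C\omega^2}{\sqrt n},\qquad \|\wt W-W\|\le\frac{C\omega^3}{\sqrt n},
\end{equation}
the last bound being asserted only when $q=12$. We work on this event.

\emph{Factorisation.} Put $t=\tr\Si$, $\m P=\Si/t$, $\m Q=\m G/\tr\m G$ and $\m N=4\bmu\Th\bmu^T/\tr\m G$. Then $t\asymp\sigma^2$ and $\lambda_p(\m P)\ge c$. We have $\tr(\bmu\Th\bmu^T)\asymp1$, and $\gamma\asymp1$ by (\ref{gam}), so $\tr\m G\asymp1+\sigma^2$. Thus $V=v_0[\m P][\m Q]$ with $v_0\asymp\omega^2$. Furthermore,
$$
\m P-\m Q=(\tr\m N)\m P-\m N,
$$
and $\m N$ vanishes on $\ker\bmu^T$, which has dimension $p-D$. Therefore
\begin{equation}\label{gap}
d:=\|\m P-\m Q\|\asymp\lambda_{p-D}(\m P-\m Q)\asymp\tr\m N\asymp(1+\sigma^2)^{-1}.
\end{equation}
By minimality, $\|\wt v[\wt{\m P}][\wt{\m Q}]-V\|\le2\|\wt V-V\|$. Divide by $v_0$ and apply Lemma \ref{fac}. For one ordering $(\m P',\m Q')$ of the fitted factors,
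\begin{equation}\label{close}
|\wt v/v_0-1|+\|\m P'-\m P\|+\|\m Q'-\m Q\|\le\frac{C}{d\sqrt n}\le\frac{Cd}{\sqrt{C_1}},
\end{equation}
because $n\ge cC_1d^{-4}$. In particular, $\wt v\asymp\omega^2$, $\lambda_p(\m P')\ge c$ and $\|\m Q'-\m P\|\ge d/2$. We show next that Step 2 selects $\wt{\m P}=\m P'$.

\emph{Labelling when $K\ge2D+2$.} Here $D+1\le p-D$. By (\ref{gap}),
$$
\lambda_{D+1}(\m P-\m Q)\ge cd,\qquad \lambda_{D+1}(\m Q-\m P)=-\lambda_{p-D}(\m P-\m Q)\le-cd .
$$
By (\ref{close}) and Weyl's inequality, these signs persist for $(\m P',\m Q')$.

\emph{Labelling when $K\le2D+1$.} Write $\m\Delta=\m P-\m P'$ and $\m R_0=12\bmu\m\Lambda\bmu^T$. Modulo $[\m P']^2\mathcal H_2$, the polynomial $W=t^2[\m P]^2[\m R_0]+\tau t^3[\m P]^3$ equals
$$
t^2\big(2[\m P'][\m\Delta]+[\m\Delta]^2\big)[\m R_0]+\tau t^3\big(3[\m P'][\m\Delta]^2+[\m\Delta]^3\big).
$$
This has norm at most $C(\sigma^4\|\m\Delta\|+\sigma^6\|\m\Delta\|^2)$. By (\ref{close}), $\|\m\Delta\|\le C(1+\sigma^2)/\sqrt n$ and $\|\m\Delta\|^2\le C/\sqrt n$. Together with (\ref{event}), this gives
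\begin{equation}\label{right}
s(\m P')\le C\omega^3/\sqrt n .
\end{equation}
Evaluating $[\m Q]$ on $\ker\bmu^T$ shows that $\lambda_p(\m Q)\le C\sigma^2$. Hence $\lambda_p(\m Q')\le C(\sigma^2+C_1^{-1/2})$, and
$$
s(\m Q')\ge\frac{c\,\omega^3/\sqrt n}{\sigma^2+C_1^{-1/2}} .
$$
So there is a constant $\sigma_0>0$ such that $s(\m Q')>s(\m P')$ for $\sigma\le\sigma_0$ and all large $C_1$.

Suppose now that $\sigma>\sigma_0$. By (\ref{gam}), $\|\m R_0\|\ge12b^{-2}\|\m\Lambda\|\ge c$. Since $\m R_0$ has a null vector, $|x|\le C\|\m R_0-x\m P\|$ for every $x$, and so $\|\m R_0\|\le C\|\m R_0-x\m P\|$. It follows that $\min_x\|\m R-x\m P\|\ge c$. Lemma \ref{sq}, (\ref{event}) and $\lambda_p(\m Q')\le1$ give
$$
s(\m Q')\ge c\sigma^4d^2-\frac{C\omega^3}{\sqrt n}\ge\frac{c\,\sigma_0^4}{(1+\sigma_0^2)^2}-\frac{C\omega^3}{\sqrt n}.
$$
As $q=12$, we have $\omega^3/\sqrt n\le C/\sqrt{C_1}$. By (\ref{right}), $s(\m Q')>s(\m P')$ for large $C_1$ in this case too.

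\emph{Subtraction.} We now have $\bar{\m B}=\m M+t\wt{\m P}+\m U$, where $\m U=\bar{\m B}-\m A+t(\m P-\wt{\m P})$ satisfies
$$
\|\m U\|\le\frac{C\{\omega+\sigma^2(1+\sigma^2)\}}{\sqrt n}\le\frac{C(\sigma+\sigma^4)}{\sqrt n}.
$$
The $p-D$ smallest eigenvalues of $\wt{\m P}^{-1/2}(\m M+t\wt{\m P})\wt{\m P}^{-1/2}$ equal $t$. By Weyl's inequality, $|\ell(\bar{\m B})-t|\le C\|\m U\|$. This and (\ref{close}) give the stated bound for $\wt\Si-\Si$, and hence for $\bar{\m B}-\wt\Si-\m M$. Finally, $\|\wt{\m M}-\m M\|\le2\|\bar{\m B}-\wt\Si-\m M\|$, and (\ref{tu}) bounds $\rho(\wt\bmu,\bmu)$.
\end{proof}

\begin{theorem}\label{clt}
Let $K\ge D+2$, and let the $\m Z_i$ be identically distributed.
\begin{enumerate}
\item If $E\|\m Z\|^{q/2}<\infty$, there are orthogonal matrices $\m O_n$ such that, almost surely, $(\wt\bmu\m O_n,\wt\Si,\m O_n^T\wt\Th\m O_n)\to(\bmu,\Si,\Th)$.
\item If $E\|\m Z\|^8<\infty$, then $\sqrt n(\wt{\m M}-\m M,\wt\Si-\Si)$ converges in law to a centred Gaussian limit.
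\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The sample moments used by the algorithm converge almost surely. By Lemma \ref{fac}, $(\wt v,\m P',\m Q')\to(v_0,\m P,\m Q)$. The labelling is eventually correct. For $q=8$ this follows from (\ref{gap}). For $q=12$ we have $s(\m P')\to0$, while $\liminf s(\m Q')>0$ by Lemma \ref{sq}. Consequently $\wt\Si\to\Si$, $\wt{\m M}\to\m M$, $\wt{\m G}\to\m G$ and $\ell(\wt{\m G})\to\gamma t$. By (\ref{tu}), $\wt\bmu\m O_n\to\bmu$ for suitable $\m O_n$. Part 1 follows, since $\bmu^+\bmu=\m I_D$.

For part 2, note that $\m P,\m Q>0$. Thus $(v_0,\m P,\m Q)$ is interior to the domain of the map $\Phi(v,\m P',\m Q')=v[\m P'][\m Q']$. Near this point the interchange in Lemma \ref{fac} cannot be needed, so that lemma shows that the differential of $\Phi$ there is injective. Apply the implicit function theorem to the normal equations of Step 1. Eventually, $(\wt v,\wt{\m P},\wt{\m Q})$ is a fixed smooth function of $\wt V$. The operations of Step 3 are smooth near the true values, because $\lambda_D(\m M)>0=\lambda_{D+1}(\m M)$. The central limit theorem for $(\bar{\m B},\wt V)$ and the delta method finish the proof.
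\end{proof}

\section{Consistent estimation when the errors have no moments}\label{s4}

In this section the $\m Z_i$ are identically distributed and may, for example, have Cauchy tails. We derive the existence of moments from a functional equation, a device familiar from characterisation theory, see \citet{klr73}.

\begin{theorem}\label{ident}
Let $K\ge D+2$. For $j=1,2$, let $\bmu_j\in\Re^{p\times D}$ and $\Si_j>0$, and let $F_j$ be a left-spherical law. Assume that $\rank\bmu_1=D$ and that $F_1$ is not concentrated at zero. If the two triples give the same law of $\m B$, then $\bmu_1\bmu_1^T=\bmu_2\bmu_2^T$, and $\Si_1$ is proportional to $\Si_2$. For $K=D+1$ the mean form is not identifiable.
\end{theorem}

\begin{proof}
Let $\m z_j$ be the transposed first row under $F_j$. Let $\m u$ be independent of it and uniform on the unit sphere of $\Re^D$. Put $s_j(\m a)=(\m a^T\Si_j\m a)^{1/2}$ and $g_j(r)=E\cos(r\m u^T\m z_j)$. By rotation invariance of $\m u$ and symmetry of $\m z_j$,
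$$
E\cos\big(ru_1\sqrt{\m a^T\m B\m a}\big)=E\big\{\cos(r\m u^T\bmu_j^T\m a)\cos(rs_j(\m a)\m u^T\m z_j)\big\}.
$$
The left side does not depend on $j$. Hence
\begin{equation}\label{fe}
g_1(rs_1(\m a))-g_2(rs_2(\m a))=h_1(r,\m a)-h_2(r,\m a),
\end{equation}
where $h_j(r,\m a)=E\{(1-\cos(r\m u^T\bmu_j^T\m a))\cos(rs_j(\m a)\m u^T\m z_j)\}$.

Suppose that $\Si_1$ and $\Si_2$ are not proportional. We show by induction that $E\|\m z_j\|^{2k}<\infty$ for $j=1,2$ and all $k$. The case $k=0$ is trivial. Assume the claim for $k$. The first factor in $h_j$ is $O(r^2)$ as $r\to0$. Taylor's formula then shows that $h_j(r,\m a)$ is a linear combination of $r^2,\dots,r^{2k}$ plus $O(r^{2k+2})$.

Choose $\m a,\m a'$ with $s_2(\m a)=s_2(\m a')$, $s_1(\m a)=1$ and $s_1(\m a')=\xi\in(0,1)$. Subtracting the two instances of (\ref{fe}) gives
$$
g_1(r)-g_1(\xi r)=\sum_{l=1}^k\alpha_lr^{2l}+O(r^{2k+2}).
$$
Sum this over $r,\xi r,\xi^2r,\dots$, and use continuity of $g_1$ at zero:
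$$
g_1(r)=1+\sum_{l=1}^k\frac{\alpha_lr^{2l}}{1-\xi^{2l}}+O(r^{2k+2}).
$$
Let $T_k$ be the Taylor polynomial of degree $2k$ of the cosine. By the induction hypothesis, the polynomial in the last display must be $ET_k(r\m u^T\m z_1)$. Since $(-1)^{k+1}(\cos x-T_k(x))\ge0$ for all real $x$, Fatou's lemma gives $E(\m u^T\m z_1)^{2k+2}<\infty$. Thus $E\|\m z_1\|^{2k+2}<\infty$. The same argument applies to $\m z_2$, and the induction is complete.

After rescaling, Theorem \ref{mom} applies to the first triple. By (\ref{gam}), the singular matrix $\bmu_1\m\Lambda\bmu_1^T$ is non-zero, so $W\ne0$. In particular $\m B$ is not constant, so $F_2$ is not concentrated at zero, and Theorem \ref{mom} applies to the second triple too. Then $W$ has degree six and is divisible by the coprime quartics $[\Si_1]^2$ and $[\Si_2]^2$. This is impossible.

We may therefore rescale so that $\Si_1=\Si_2$. Put $\m M_j=\bmu_j\bmu_j^T$. The left side of (\ref{fe}) is constant in $\m a$ on the ellipsoid $s_1(\m a)=1$. By dominated convergence, $h_j(r,\m a)/r^2\to\m a^T\m M_j\m a/(2D)$. Hence $\m M_1-\m M_2=x\Si_1$ for some real $x$. A null vector of $\m M_1$ gives $x\le0$, and one of $\m M_2$ gives $x\ge0$. So $\m M_1=\m M_2$.

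Finally, let $p=D$. Let $\Ga,\Ga'$ be Haar orthogonal matrices and $\m Z_0$ a standard Gaussian matrix, all independent. Take $\Si=\m I$, and take $(\bmu,\m Z)$ equal to $(\m I,2\Ga'+\m Z_0)$ or to $(2\m I,\Ga'+\m Z_0)$. In both cases $(\bmu+\m Z)\Ga$ has the law of $\Ga+2\Ga'+\m Z_0$.
\end{proof}

\begin{theorem}\label{free}
If $K\ge D+2$, there is an estimator $\widehat\bmu$ such that $\rho(\widehat\bmu,\bmu)\to0$ almost surely in every model (\ref{model}) with identically distributed errors.
\end{theorem}

\begin{proof}
We use a penalised form of the minimum distance method of \citet{w57}. Let $f_1,f_2,\dots$ be continuous functions on symmetric matrices which are bounded by one and determine weak convergence. Put $\pi(H,H')=\sum_j2^{-j}|\int f_j\,d(H-H')|$. Let $H$ be the law of $\m B$, and $H_n$ the empirical law. Minkowski's inequality gives $E\pi(H_n,H)^6\le Cn^{-3}$. By the Borel--Cantelli lemma, $n^{1/4}\pi(H_n,H)\to0$ almost surely.

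Consider triples $\vartheta=(\bmu',\Si',F')$ with $\Si'>0$, $\tr\Si'=1$ and $F'$ left-spherical. Let $H_\vartheta$ be the resulting law of $\m B$. Choose $\widehat\vartheta=(\widehat\bmu,\widehat\Si,\widehat F)$ within $1$ of the infimum of
$$
n^{1/4}\pi(H_n,H_\vartheta)+\|\bmu'\|+\|\Si'^{-1}\| .
$$
The criterion is continuous in $\vartheta$, so the choice can be made measurably from a countable dense set.

Almost surely, the criterion stays bounded at the true triple. Hence $H_{\widehat\vartheta}\to H$ weakly, while $\widehat\bmu$ and $\widehat\Si^{-1}$ stay bounded. The inequality $\|\m Z\|\le\|\Si^{-1/2}\|(\sqrt{\tr\m B}+\|\bmu\|)$, applied to the fitted models, shows that the laws $\widehat F$ are tight. Every subsequence of $\widehat\vartheta$ thus has a further subsequence converging to some $\vartheta$ with $H_\vartheta=H$. Theorem \ref{ident} and (\ref{tu}) give the result.
\end{proof}

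\section{Lower bounds}\label{s5}

\subsection{Two moments do not suffice}

\begin{theorem}\label{two}
Let $D+2\le K\le2D$. There are two matrix Gaussian models with the same $\Si_D$, the same $E\m B$ and the same $\cov(\vect\m B)$, but with different mean forms of rank $D$.
\end{theorem}

\begin{proof}
Put $r=p-D\ge1$ and $k=2D-p\ge1$. For any $\delta>0$ let
$$
\Th_\delta=\diag\big((1+\delta^2)\m I_r,\m I_k\big),\qquad t_j=\tr\Th_\delta^j,\qquad \beta=1+2k\delta^2/t_2,
$$
$$
\Si_\delta=\diag(\m I_r,\m I_k,\beta\m I_r),\qquad
\bmu_\delta=\delta\begin{pmatrix}\sqrt{2kt_1/t_2}\,\m I_r&\m 0\\ \m 0&\sqrt k\,\m I_k\\ \m 0&\m 0\end{pmatrix}.
$$
Let $\m\Pi$ be the permutation matrix that interchanges the first and last blocks of $r$ coordinates. The first model has $\m B=\m Y\m Y^T$, where $\m Y\sim\mathcal N_{p\times D}(\bmu_\delta,\Si_\delta\otimes\Th_\delta)$. The second replaces $\m Y$ by $\m\Pi\m Y$. Their mean forms differ.

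In the first model, $E\m B=\diag(t_1\beta\m I_r,(t_1+k\delta^2)\m I_k,t_1\beta\m I_r)$, which commutes with $\m\Pi$. Summing the variances of quadratic forms in the independent columns of $\m Y$, we get for symmetric $\m S$
$$
\var(\tr\m S\m B)=\tr\big\{\m S\Si_\delta\m S\big(4\bmu_\delta\Th_\delta\bmu_\delta^T+2t_2\Si_\delta\big)\big\}.
$$
Since $(1+\delta^2)t_1=t_2+k\delta^2$, the matrix in round brackets equals $2t_2\beta\,\m\Pi\Si_\delta\m\Pi$. The variance is therefore $2t_2\beta\tr(\m S\Si_\delta\m S\m\Pi\Si_\delta\m\Pi)$. It is unchanged when $\m S$ is replaced by $\m\Pi\m S\m\Pi$.
\end{proof}

\subsection{Minimax bounds}

Let $\varphi$ be the standard Gaussian density on $\Re^{p\times D}$. We call \emph{regular} a family of laws of the form
$$
(\bmu_\delta+\Si_\delta^{1/2}\m Z_\delta\Th_\delta^{1/2})\Ga .
$$
Here $(\bmu_\delta,\Si_\delta,\Th_\delta)$ is smooth in $\delta$ near $0$ and equals $(\m 0,\m I,\m I)$ at $0$. The matrix $\m Z_\delta$ has density proportional to $(1+\delta^2u+\delta^4u^2)\varphi$ for a fixed real polynomial $u$, possibly zero. The matrix $\Ga$ is Haar orthogonal and independent of $\m Z_\delta$. Write $f_\delta$ for the density and $\psi_\delta$ for the characteristic function, and put $\chi^2(f,g)=\int(f-g)^2/g$.

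\begin{lemma}\label{chi}
For regular families and small $\delta>0$:
\begin{enumerate}
\item if $\psi_\delta(\m T)-\psi_0(\m T)=O(\delta^4)$ for each $\m T$, then $\chi^2(f_{(1+\eta)\delta},f_\delta)\le C\eta^2\delta^8$ for $0\le\eta\le1$;
\item if two families satisfy $\psi^+_\delta(\m T)-\psi^-_\delta(\m T)=O(\delta^6)$ for each $\m T$, then $\chi^2(f^+_\delta,f^-_\delta)\le C\delta^{12}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Ga$, the density at $\m Y$ is a polynomial times the exponential of a quadratic, with coefficients smooth in $(\delta,\Ga)$. The quadratic is $-\|\m Y\|^2/2$ at $\delta=0$. The polynomial is bounded below by a positive constant, since $1+x+x^2\ge3/4$. Averaging over $\Ga$, for small $|\delta|$ and $j\le6$ we obtain
$$
f_\delta(\m Y)\ge ce^{-5\|\m Y\|^2/8},\qquad |\partial_\delta^jf_\delta(\m Y)|\le Ce^{-3\|\m Y\|^2/8}.
$$
Differentiation in $\delta$ therefore commutes with the Fourier transform, which is injective.

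In part 1, the derivatives of $f_\delta$ of orders $1,2,3$ vanish at $0$. Hence $|\partial_\delta f_\delta|\le C\delta^3e^{-3\|\m Y\|^2/8}$, and $|f_{(1+\eta)\delta}-f_\delta|\le C\eta\delta^4e^{-3\|\m Y\|^2/8}$. In part 2, the derivatives of $f^+_\delta-f^-_\delta$ up to order five vanish at $0$, so $|f^+_\delta-f^-_\delta|\le C\delta^6e^{-3\|\m Y\|^2/8}$. Both claims follow from the integrability of $e^{-\|\m Y\|^2/8}$.
\end{proof}

\begin{theorem}\label{lower}
Let $K\ge D+2$. There are $b_0,c>0$, depending only on $K$ and $D$, such that the following holds for all $b\ge b_0$, $\sigma>0$, $n\ge1$ and every estimator $\check\bmu$ based on $\m X_1,\dots,\m X_n$.
\begin{enumerate}
\item For some model in $\mathcal P(\sigma,b)$ with Gaussian errors and $\Si_D=\m I_D$,
$$
\Pr\Big(\rho(\check\bmu,\bmu)\ge c\min\Big\{1,\frac{\sigma+\sigma^4}{\sqrt n}\Big\}\Big)\ge\frac13 .
$$
\item If $K\le2D+1$ and $n\le c\sigma^{12}$, then $\Pr(\rho(\check\bmu,\bmu)\ge c)\ge1/3$ for some model in $\mathcal P(\sigma,b)$. If $K\le2D$, this model can be taken matrix Gaussian.
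\end{enumerate}
In both parts the errors are identically distributed.
\end{theorem}

\begin{proof}
We use the two-point method, see \citet[Chapter 2]{t09}. Suppose that one observation has Kullback--Leibler divergence at most $2/(9n)$ between two models. By Pinsker's inequality the samples are within total variation $1/3$. Under one of the models, the loss is then at least half the distance between the two means, with probability at least $1/3$. Recall that $\chi^2$ bounds the Kullback--Leibler divergence.

We take $\m X_i=\m L^T\m Y_i$ and specify the law of $\m Y_i$. Let $\m J$ consist of the first $D$ columns of $\m I_p$. Let $\sigma_1$ be a large constant and $c'$ a small one. For $\sigma\ge\sigma_1$ we put $\delta=1/\sigma$ and multiply draws from regular families by $\sigma$. After a scalar is moved into $\Si$ to make $E\|\m z\|^2=1$, all the models below lie in $\mathcal P(\sigma,b_0)$ for a fixed $b_0$.

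\emph{Part 1.} For $\sigma\le\sigma_1$, take independent $\mathcal N(0,\sigma^2)$ errors, no rotations, and means $\m J$ and $(1+\eta)\m J$, where $\eta=c'\min\{1,\sigma/\sqrt n\}$. The divergence is $D\eta^2/(2\sigma^2)\le2/(9n)$. This suffices because $\sigma^4\le\sigma_1^3\sigma$.

For $\sigma\ge\sigma_1$, take $u=0$, $\bmu_\delta=\delta\m J$, $\Si_\delta=\m I-\delta^2\m J\m J^T/D$ and $\Th_\delta=\m I$. For $\m U\in\Re^{D\times D}$ near zero,
\begin{equation}\label{haar}
\log Ee^{i\tr\m U^T\Ga}=-\frac{\tr\m U^T\m U}{2D}+\kappa(\m U^T\m U)+O(\|\m U\|^6),
\end{equation}
where $\kappa(\m S)=k_1(\tr\m S)^2+k_2\tr\m S^2$ for some real $k_1,k_2$. The quartic term has this form because it is invariant under orthogonal multiplication of $\m U$ on both sides. Substitute $\m U=\delta\m J^T\m T$. The terms of order $\delta^2$ in $\log\psi_\delta(\m T)$ cancel, so Lemma \ref{chi}(1) applies. Compare the parameters $\delta$ and $(1+\eta)\delta$, with $\eta=c'\min\{1,\sigma^4/\sqrt n\}$. Then $\chi^2\le C\eta^2\sigma^{-8}\le2/(9n)$. The rescaled means $\m J$ and $(1+\eta)\m J$ are at distance $\eta\sqrt D$.

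\emph{Part 2.} For small $c$, the condition $1\le n\le c\sigma^{12}$ forces $\sigma\ge\sigma_1$. It suffices to find two families which satisfy the hypothesis of Lemma \ref{chi}(2) and whose rescaled means stay a fixed distance apart.

For $K\le2D$, use the two models of Theorem \ref{two}, multiplied on the right by $\Ga$. The first block of rows shows that their rescaled means stay apart. The average over $\Ga$ of a polynomial of degree at most five in $\m Y\Ga$ is a polynomial of degree at most two in $\m Y\m Y^T$, by the first fundamental theorem of invariant theory for the orthogonal group. So the two laws share their moments up to order five. Hence, for every $\delta$, the function
$$
e^{\|\m T\|^2/2}\big(\psi^+_\delta(\m T)-\psi^-_\delta(\m T)\big)
$$
vanishes to order six at $\m T=\m 0$. Each of its two terms is the average over $\Ga$ of $\exp(\delta l_1+\delta^2l_2)$, where $l_1$ is linear and $l_2$ quadratic in $\m T$, with coefficients analytic in $\delta$. Its coefficient of $\delta^j$ is thus a polynomial of degree at most $j$ in $\m T$. This coefficient must be zero for $j\le5$, as required.

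For $K=2D+1$, let $\m H=\diag(\m I_D,-\m I_D)$. Let $\m J_+$ and $\m J_-$ consist of the first and last $D$ columns of $\m I_p$. Take
$$
\bmu^\pm_\delta=\sqrt2\,\delta\m J_\pm,\qquad \Si^\pm_\delta=\m I\mp\delta^2\m H/D,\qquad \Th_\delta=\m I,
$$
so that $\bmu_\delta^\pm(\bmu_\delta^\pm)^T=\delta^2(\m I\pm\m H)$. The rescaled means are at distance $2\sqrt D$.

In both families, let $u$ be the real polynomial for which $u\varphi$ has Fourier transform $D\kappa(\m T^T\m T)e^{-\|\m T\|^2/2}$. Then $\int u\varphi=0$, and $u$ is orthogonally invariant on both sides. So $\m Z_\delta$ is left-spherical, and $\m Z_\delta\Ga$ has the same law and is independent of $\Ga$. Locally uniformly in $\m T$, the logarithm of the characteristic function of $\m Z_\delta$ is
$$
-\tfrac12\|\m T\|^2+\delta^2D\kappa(\m T^T\m T)+\delta^4\zeta(\m T)+O(\delta^6)
$$
for a polynomial $\zeta$. Put $\m S=\m T^T\m T$ and $\m S'=\m T^T\m H\m T$. With (\ref{haar}),
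\begin{align*}
\log\psi^\pm_\delta(\m T)={}&-\frac{\delta^2}{2D}\tr(\m S\pm\m S')+\delta^4\kappa(\m S\pm\m S')-\frac12\tr\Big(\m S\mp\frac{\delta^2}{D}\m S'\Big)\\
&+\delta^2D\,\kappa\Big(\m S\mp\frac{\delta^2}{D}\m S'\Big)+\delta^4\zeta(\m T)+O(\delta^6).
\end{align*}
The signed parts of the two traces cancel. The signed parts of the two terms in $\kappa$ are $\pm2\delta^4\kappa(\m S,\m S')$ and $\mp2\delta^4\kappa(\m S,\m S')$, where $\kappa(\cdot,\cdot)$ is the associated bilinear form. These cancel too, so $\psi^+_\delta-\psi^-_\delta=O(\delta^6)$.
\end{proof}

\section{Estimation of the form difference}\label{s6}

The distance between mean landmarks $j$ and $k$ is $F_{jk}(\bmu)=\|\bmu^T\m L(\m e_j-\m e_k)\|$, where $\m e_1,\dots,\m e_K$ are the coordinate vectors. Following \citet{l93}, two populations are compared through the ratios $FDM_{jk}=F_{jk}(\bmu^{\m X})/F_{jk}(\bmu^{\m Y})$, $j\ne k$.

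\begin{corollary}
Let $K\ge D+2$. Consider independent samples of sizes $n$ and $m$ from two models (\ref{model}), each with identically distributed errors and distinct mean landmarks. The two error laws and covariances may differ. Let $n,m\to\infty$.
\begin{enumerate}
\item The estimators of Theorem \ref{free} give a strongly consistent estimator of $\m{FDM}$, with no moment condition.
\item If both error laws have eighth moments and $n/m$ has a finite limit, the algorithm of Section \ref{s3} gives an estimator for which $\sqrt n(\wt{\m{FDM}}-\m{FDM})$ has a centred Gaussian limit.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $F_{jk}^2$ is linear in $\m M$ and positive at the true value. So $\m{FDM}$ is a smooth function of $(\m M^{\m X},\m M^{\m Y})$ there. Apply Theorems \ref{free} and \ref{clt} and the delta method.
\end{proof}

\section{Example}\label{s7}

Take four landmarks in the plane. Put $\delta=1$ in Theorem \ref{two} and multiply the first and third coordinates by $\sqrt5$. This gives Gaussian errors with covariance $\diag(5,1,7)\otimes\diag(2,1)$, and $\m M=\diag(6,1,0)$. Then $E\m B=\diag(21,4,21)$ and
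\begin{align*}
V&=14\,(5a_1^2+a_2^2+7a_3^2)(7a_1^2+a_2^2+5a_3^2),\\
W&=24\,(5a_1^2+a_2^2+7a_3^2)^2(39a_1^2+4a_2^2+21a_3^2).
\end{align*}
The covariance $\diag(7,1,5)\otimes\diag(2,1)$ with $\m M=\diag(0,1,6)$ gives the same first two moments of $\m B$. These moments therefore cannot identify the mean form when $\Si_D$ is general. The repeated factor of $W$ selects $\m P=\diag(5,1,7)/13$. Step 3 then subtracts $\diag(15,3,21)$ from $E\m B$ and returns $\diag(6,1,0)$.

The mouse vertebrae analysed by \citet{cd15} have $K=6$ and $D=2$. Since $K=2D+2$, two moments suffice for that design, whatever $h$ and $\Si_D$ may be.

\section{Conclusions}

\begin{enumerate}
\item For $K\ge D+2$, Theorems \ref{main} and \ref{lower} determine the number of specimens required, and the minimax error beyond that number, at every noise level.
\item For $K\ge2D+2$ the matching lower bound already holds in the Gaussian model with $\Si_D=\m I_D$. An unknown generator, an unknown axis covariance and heterogeneous specimens then cost only a constant factor.
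\item The lower bounds use Gaussian errors, and so apply to the elliptical model, with two exceptions. The $\sigma^{12}$ bound at $K=2D+1$ and the non-identifiability at $K=D+1$ use left-spherical laws which need not be elliptical. We make no claim that these two statements hold in the narrower class.
\item The constants depend on $K$ and $D$, and Step 1 is a non-convex least squares problem. The statistical and computational behaviour as $K$ grows is left open.
\end{enumerate}

\end{document}
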